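# Pooled Nearest Neighbor Classification for Crowdsourcing: Exact Regret and the Price of Unknown Worker Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are cheap but noisy. We determine how many expert labels they are worth. If worker $j$ has sensitivity $a_j$ and specificity $b_j$ and labels $n_j$ instances, the answer is
$$M=\sum_j n_j\frac{(a_j+b_j-1)^2}{1-(a_j-b_j)^2}.$$
We propose a pooled nearest neighbor classifier (PNN) whose regret matches, including the constant, that of the optimal weighted nearest neighbor classifier on $M$ expert labels. The only condition on the crowd is $M\to\infty$. The crowd and the $M$ expert labels also have the same local minimax regret over all classifiers. When the qualities of the $s$ workers are unknown and $s=o(M)$, a sample of $m$ expert labels gives the same regret plus an explicit multiple of $1/m$, for which we prove a matching lower bound. These results correct and strengthen the main theorem of Duan, Qiao and Cheng (2022).

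## 1 Introduction

Large training sets are often labeled by crowds of workers whose reliability varies. The classical approach models each worker by a sensitivity and a specificity and fits these by likelihood methods (Dawid and Skene, 1979; Raykar et al., 2010). Known error rates allow an unbiased correction (Natarajan et al., 2013), and corrected sources can be weighted by their noise levels (Scott and Zhang, 2019; Hanada and Futami, 2026).

Unknown error rates are harder, because they shift the decision threshold. For one noisy source, Reeve and Kabán (2019) obtain nearly optimal rates when the regression function approaches both 0 and 1. Reeve, Cannings and Samworth (2021) and Maity et al. (2021) calibrate a source model on a clean sample. Zhu, Zhang and Ren (2026) use $m$ instances that carry both a clean and a noisy label. For class-dependent noise and margin exponent one, their bound is of order $1/m$ plus a nonparametric term. These results concern rates, and they do not treat a growing number of workers.

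Nearest neighbor classifiers allow a finer comparison. Samworth (2012) derived the exact asymptotic regret of the weighted nearest neighbor (WNN) classifier and found the optimal weights (OWNN). Cannings, Fan and Samworth (2020) gave an expansion for one noisy source whose noise preserves the Bayes classifier. The closest work is Duan, Qiao and Cheng (2022), hereafter DQC, who average the WNN estimates of $s$ workers after an unbiased correction. Their Theorem 1 states that the asymptotic regret of this enhanced classifier (ENN) is free of worker quality, so that $N$ crowd labels would be as good as $N$ expert labels. Their optimal rate in dimension $d$ requires $n_j/N^{d/(d+4)}\to\infty$ for each worker. With unknown quality, they require an expert sample of larger order than every worker's sample.

That theorem omits a factor in the variance and is false as stated (Remark 1). We therefore identify the correct benchmark, show that ENN misses it when the workers carry unequal information, and attain it under much weaker conditions. Our contributions are as follows.

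1. We prove one regret expansion that covers ENN and PNN. It allows any number of workers, one label per worker, adversarial workers, and qualities that tend to pure noise.
2. We show that the crowd is worth exactly $M$ expert labels, both for the best WNN rule and for the local minimax regret over all classifiers.
3. With unknown quality, we attain the same regret when $s=o(M)$ and $m/M^{4/(d+4)}\to\infty$. Experts need supply only a vanishing fraction of the labels.
4. We find the exact cost of calibration from $m$ expert labels and prove a matching lower bound.

Section 2 gives the setting. Sections 3 and 4 treat known and unknown worker quality. Sections 5 and 6 contain a numerical comparison and a discussion. All proofs are in the Supplementary Materials.

## 2 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ follow the ground truth distribution, with $X\sim\bar P$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $g=2\eta-1$. Worker $j\in\{1,\dots,s\}$ receives $n_j$ independent instances and reports a label $Z$ for each, with
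$$\mathbb P(Z=1\mid Y=1,X)=a_j,\qquad \mathbb P(Z=-1\mid Y=-1,X)=b_j .$$
All $N=\sum_jn_j$ observations are independent. Limits are taken along arbitrary sequences of crowds, so $s,n_j,a_j,b_j$ may all vary.

Write $\lambda_j=a_j+b_j-1$ and $\delta_j=a_j-b_j$, so that $|\lambda_j|+|\delta_j|\le1$. With $0/0=0$, define
$$p_j(z)=\frac{1+\delta_jz}{2},\qquad U_j(z)=\frac{\lambda_jz}{1+\delta_jz},\qquad I_j=\frac{\lambda_j^2}{1-\delta_j^2},\qquad M=\sum_{j=1}^sn_jI_j .$$
Let $\mathbb E_j^\circ$ denote expectation under $Z\sim p_j$. For worker $j$,
$$\mathbb P(Z=z\mid X=x)=p_j(z)\{1+U_j(z)g(x)\},\qquad |U_j|\le1,\quad \mathbb E_j^\circ U_j=0,\quad \mathbb E_j^\circ U_j^2=I_j. \tag{1}$$
Thus $U_j$ is the score for $g(x)$ on the decision boundary, and $I_j\in[0,1]$ is the Fisher information there. An expert has $I_j=1$.

As in Samworth (2012) and the proofs of DQC, regret is measured on a compact set $\mathcal R$:
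$$\operatorname{Regret}(\hat\phi)=\int_{\mathcal R}|g(x)|\,\mathbb P\{\hat\phi(x)\ne\operatorname{sign}g(x)\}\,d\bar P(x),$$
where $\operatorname{sign}0=1$. Assumptions (A1)–(A4) are in Appendix 1. The constants $B_1>0$, $B_2\ge0$ and the weight class $W_{n,\beta}$ are in Appendix 2. Let $\alpha_i=i^{1+2/d}-(i-1)^{1+2/d}$. Samworth (2012) showed that WNN with weights $w$ on $n$ expert labels has asymptotic regret
$$B_1\sum_iw_i^2+B_2\Big(n^{-2/d}\sum_i\alpha_iw_i\Big)^2 .$$
For real $k\in(0,n]$, his optimal weights can be written as
$$w_i(k)=\int_{(i-1)/k}^{i/k}\mathcal K(u)\,du,\qquad \mathcal K(u)=(1+d/2)(1-u^{2/d})_+ .$$
With $k=cn^{4/(d+4)}$ they give regret $\Gamma(c)\,n^{-4/(d+4)}\{1+o(1)\}$, where
$$\Gamma(c)=2c_dB_1/c+c_d^2B_2c^{4/d},\qquad c_d=(d+2)/(d+4).$$
When $B_2>0$, let $c^*$ minimize $\Gamma$. Then $\Gamma^*=\Gamma(c^*)$ is the OWNN constant.

## 3 Pooled crowdsourcing classification

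PNN replaces each label by its score and lets the observations of different workers share one neighbor search.

> **Algorithm 1 (PNN).**
>
> **Input:** the data and worker qualities; a query $x$; a nonrandom partition of the observations into pools, where pool $l$ has size $N_l$ and average information $\bar I_l>0$ per observation; weights $w_{l,i}\ge0$ with $\sum_{l,i}w_{l,i}=1$.
>
> 1. Replace each label $Z$ of worker $j$ by $U_j(Z)$.
> 2. Let $U_{l,(i)}$ be the score of the $i$-th nearest neighbor of $x$ in pool $l$, breaking ties at random.
> 3. Return $\hat\phi^P(x)=\operatorname{sign}T(x)$, where $T(x)=\sum_l\bar I_l^{-1}\sum_iw_{l,i}U_{l,(i)}$.

Define
$$\sigma^2=\sum_{l,i}\frac{w_{l,i}^2}{\bar I_l},\qquad t=\sum_{l,i}\frac{\alpha_iw_{l,i}}{N_l^{2/d}} .$$

**Theorem 1 (Asymptotic Regret for PNN).** *Assume (A1)–(A4) and the weight conditions (w.1)–(w.3) of Appendix 2. Then*
$$\operatorname{Regret}(\hat\phi^P)=B_1\sigma^2+B_2t^2+o(\sigma^2+t^2).$$

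On the $\pm1$ scale, the enhanced label of DQC is $(Z-\delta_j)/\lambda_j=U_j(Z)/I_j$. So ENN with local weights $u_{j,i}$ is the case in which each worker is a pool and $w_{j,i}=(n_j/N)u_{j,i}$.

**Corollary 1 (Corrected Regret for ENN).** *Assume (A1)–(A4), $B_2>0$, $\min_jn_j\to\infty$, and that the $I_j$ are bounded away from zero. Uniformly over $u_j\in W_{n_j,\beta}$,*
$$\operatorname{Regret}(\mathrm{ENN})=\Big[B_1\sum_j\frac1{I_j}\Big(\frac{n_j}N\Big)^2\sum_iu_{j,i}^2+B_2\Big(\sum_j\frac{n_j}N\sum_i\frac{\alpha_iu_{j,i}}{n_j^{2/d}}\Big)^2\Big]\{1+o(1)\}.$$

**Remark 1.** Theorem 1 of DQC is this formula without the factor $1/I_j$. Their Lemma 2 applies the Bernoulli variance formula to enhanced labels, which do not take values in $\{0,1\}$. For a single worker with $a_1=b_1=3/4$, the true variance term is four times the stated one. This case agrees with the variance inflation found by Cannings et al. (2020, Theorem 3).

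The next result shows that a single pool is optimal.

**Corollary 2 (Optimal PNN).** *Assume (A1)–(A4) and $M\to\infty$.*

*(i) For fixed $c>0$, a single pool with weights $w_i(k)$ and $k=cNM^{-d/(d+4)}$ has regret $\Gamma(c)M^{-4/(d+4)}\{1+o(1)\}$.*

*(ii) If $B_2>0$, every choice of pools and weights covered by Theorem 1 has regret at least $\Gamma^*M^{-4/(d+4)}\{1+o(1)\}$.*

*(iii) In the setting of Corollary 1, ENN has regret at least $\Gamma^*M_E^{-4/(d+4)}\{1+o(1)\}$, where*
$$M_E=N\Big(\sum_j\frac{n_j}NI_j^{-2/(d+2)}\Big)^{-(d+2)/2}.$$

By the power mean inequality, $M_E\le M$, with equality only if all $I_j$ agree. The ratio $M/M_E$ can be arbitrarily large. Part (i) also removes DQC's lower bound on the $n_j$.

We now show that the value $M$ is not special to nearest neighbor rules. Fix $L>0$ and let $h\asymp M^{-1/(d+4)}$. Let $\mathcal H_L$ consist of the $C^2$ functions $\varphi$ on $\mathbb R^d$ with $|\varphi|$, $\|\dot\varphi\|$ and $\|\ddot\varphi\|_{\rm op}$ at most $L$. Let $g_\varphi(x)$ be $g(x)+h^2\varphi(x/h)$, truncated to $[-1,1]$. Define
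$$\mathfrak R_{\rm crowd}=\inf_{\hat\phi}\sup_{\varphi\in\mathcal H_L}\operatorname{Regret}_{g_\varphi}(\hat\phi),$$
where the infimum is over all randomized classifiers based on the crowd data with known qualities. Define $\mathfrak R_{\rm expert}$ in the same way for $\lceil M\rceil$ expert labels.

**Theorem 2 (Minimax Comparison between Crowd and Expert Data).** *Assume (A1)–(A4) and $M\to\infty$. For every $L>0$,*
$$\mathfrak R_{\rm crowd}\asymp M^{-4/(d+4)}\qquad\text{and}\qquad \mathfrak R_{\rm crowd}/\mathfrak R_{\rm expert}\longrightarrow1 .$$

## 4 Classification with unknown worker quality

Suppose now that the $a_j$ and $b_j$ are unknown and that we have $m$ further independent pairs $(X,Y)$ from an expert. No instance is labeled twice, and $M$ still refers to the crowd alone.

The idea is that the $2s$ scores need only be accurate on average. Their errors shift the pooled vote by one common offset, and the expert labels are spent on that offset. We judge singly labeled data by a pilot fit, as do DQC and Khetan, Lipton and Anandkumar (2018). We also use cross-fitting (Chernozhukov et al., 2018) and a control variate of the kind used by Angelopoulos et al. (2023). Write $\mathbb P_F$ for the sample average over a set $F$.

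> **Algorithm 2 (PNN2).**
>
> **Input:** crowd data, expert data, constants $c>0$ and $\varrho\in(0,1]$, and a query $x$.
>
> 1. Using $m_0=\lceil\sqrt m\rceil$ expert pairs, let $\tilde g(y)$ be the average label within distance $m_0^{-1/(2d)}$ of $y$. Call the remaining expert sample $E$. Put $\Psi=(1,\tilde g)^\top/\max(1-\tilde g^2,\varrho)$.
> 2. Discard one label of each worker with odd $n_j$. Split each worker's data equally between two folds, each of total size $n$.
> 3. For each fold $F$, with $F'$ the other fold:
>    - (a) Let $\hat e$ and $\hat v$ be the mean and variance of $\tilde g(X)$ on $F'$. Let $\hat\theta_{jz}+\hat e$ be the mean of $\tilde g(X)$ over the instances of $F'$ that worker $j$ labeled $z$.
>    - (b) Let $V_j(z)$ be $\hat\theta_{jz}/(\hat v-\hat e\hat\theta_{jz})$ truncated to $[-1,1]$, or $0$ if the denominator is not positive. Replace each label $Z$ of worker $j$ by $V=V_j(Z)$.
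>    - (c) Put $\hat M=2\sum_{F'}V^2/(1+\hat eV)$ and $\hat k=cn\hat M^{-d/(d+4)}$.
>    - (d) Solve $\hat G(\hat\tau,\hat\ell)^\top=\mathbb P_F(\Psi V)$, where $\hat G$ has columns $\mathbb P_F\Psi$ and $\mathbb P_F(\Psi\tilde g)+\mathbb P_E\{\Psi(Y-\tilde g)\}$.
>    - (e) Put $S_F(x)=\sum_iw_i(\hat k)V_{(i)}-\hat\tau$, with neighbors taken in $F$.
> 4. Return $\hat\phi^{P2}(x)=\operatorname{sign}\sum_FS_F(x)$.
>
> Empty averages are $0$. If a step is undefined or $\hat k>n$, return $1$.

Call a bounded function $\psi$ *balancing* if $\mathbb E\psi(X)=1$ and $\mathbb E\{\psi(X)g(X)\}=0$. Let $\psi_\varrho$ be the balancing function that minimizes $\mathbb E\{\psi^2\max(1-g^2,\varrho)\}$, and define
$$\kappa_\varrho=\mathbb E\{\psi_\varrho^2(1-g^2)\},\qquad \kappa=\inf_{\psi\ \text{balancing}}\mathbb E\{\psi^2(1-g^2)\}.$$

**Theorem 3 (Asymptotic Regret with Unknown Worker Quality).** *Assume (A1)–(A4), $s=o(M)$ and $m\to\infty$. For fixed $c$ and $\varrho$,*
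$$\operatorname{Regret}(\hat\phi^{P2})=\Big[\Gamma(c)M^{-4/(d+4)}+\frac{\kappa_\varrho B_1}m\Big]\{1+o(1)\}.$$
*Moreover, $\kappa_\varrho\to\kappa$ as $\varrho\to0$, and $\kappa_\varrho=\kappa$ if $\varrho\le\inf(1-g^2)$.*

So if $m/M^{4/(d+4)}\to\infty$, not knowing the qualities costs nothing to first order. If $M\asymp N$, the condition $s=o(M)$ says only that the average workload diverges, however slowly.

**Remark 2.** When $s\asymp M$, unknown quality can reduce the value of the crowd. Let each worker give one label and be, independently, an expert with probability $\pi\in(0,1)$ and a fair coin otherwise. Then $M/s\to\pi$. The data have the law of a known crowd with $a_j=b_j=(1+\pi)/2$. By Theorem 2, they are worth only $\pi^2s$ expert labels.

The second term in Theorem 3 cannot be reduced. When $\sup|g|<1$, put
$$r=\frac{\mathbb E\{g/(1-g^2)\}}{\mathbb E\{g^2/(1-g^2)\}},\qquad g_\theta=g+\theta(1-rg).$$

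**Theorem 4 (Lower Bound for the Expert Sample).** *Assume (A1)–(A4), $\sup|g|<1$, and that all $a_j,b_j$ lie in a fixed compact subset of $(0,1)$. For small $|\theta|$, pair $g_\theta$ with the qualities $\lambda_j^\theta=\lambda_j/(1-r\theta)$ and $\delta_j^\theta=\delta_j-\theta\lambda_j^\theta$. For crowds of any size and any sequence of classifiers,*
$$\lim_{K\to\infty}\liminf_{m\to\infty}\ \sup_{|\theta|\le K/\sqrt m}m\operatorname{Regret}_\theta(\hat\phi)\ge\kappa B_1 .$$
*PNN2 attains equality if $\varrho\le\inf(1-g^2)$, $s=o(M)$ and $m=o(M^{4/(d+4)})$.*

In particular, if $m=o(M^{4/(d+4)})$, no classifier attains even the known-quality rate uniformly over this family.

## 5 Numerical comparison

The table evaluates Corollary 2 for $d=4$; no simulation is involved. The last two columns are limiting regret ratios relative to OWNN on $N$ expert labels. The expansion in DQC would give the ratio 1 in every row.

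| Crowd | $M/N$ | ENN (lower bound) | PNN |
|---|---|---|---|
| Setup 5 of DQC | 0.586 | 1.33 | 1.31 |
| Setup 3 of DQC | 0.462 | 1.63 | 1.47 |
| Half expert, half $a=b=0.55$ | 0.505 | 4.74 | 1.41 |

## 6 Discussions

Several questions remain. The constant $\Gamma^*$ is optimal among the rules of Algorithm 1. We do not claim that it is the minimax constant in Theorem 2. As for OWNN on clean data, the best $c$ depends on $B_1/B_2$, and we have not analyzed its selection from data. It would also be interesting to find the exact value of a general crowd of unknown quality when $s\asymp M$, and to allow quality that depends on the features.

# Supplementary Materials

Throughout, $C$ denotes constants that do not depend on the crowd or the query.

## S.I Appendix 1: Assumptions (A1)–(A4)

These are the assumptions of Samworth (2012) and DQC, without their moment condition.

**(A1)** $\mathcal R\subset\mathbb R^d$ is a compact $d$-dimensional manifold with boundary.

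**(A2)** $\eta$ is continuous near $\mathcal R$, and $\mathcal S=\{x\in\mathcal R:\eta(x)=1/2\}$ is nonempty. Near $\mathcal S$, both class-conditional distributions have $C^2$ densities. Write $\bar f$ for the density of $\bar P$ there.

**(A3)** For some $C_0>0$, $\bar P\{y:\|y-x\|\le u\}\ge C_0u^d$ for all $x\in\mathcal R$ and all small $u$.

**(A4)** $\dot\eta\ne0$ on $\mathcal S$, and the restriction of $\eta$ to $\partial\mathcal R$ has nonzero gradient on $\mathcal S\cap\partial\mathcal R$.

## S.II Appendix 2: Definitions and weight conditions

With $\vartheta_d$ the volume of the unit ball, put
$$a^0=\frac{\dot\eta^\top\dot{\bar f}/\bar f+\frac12\operatorname{tr}\ddot\eta}{(d+2)(\vartheta_d\bar f)^{2/d}},\qquad B_1=\int_{\mathcal S}\frac{\bar f}{4\|\dot\eta\|}\,d\mathrm{Vol}^{d-1},\qquad B_2=\int_{\mathcal S}\frac{\bar f\,(a^0)^2}{\|\dot\eta\|}\,d\mathrm{Vol}^{d-1}.$$
With $\epsilon^2=\sigma^2+t^2$, the conditions of Theorem 1 are:

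**(w.1)** $\epsilon\to0$.

**(w.2)** $w_{\max}:=\max_{l,i}w_{l,i}/\bar I_l=o(\epsilon)$.

**(w.3)** For each fixed $K\ge1$, the terms with $i\le K$ or $i>N_l/K$ contribute $o(\epsilon)$ to $t$.

For $\beta\in(0,1/2)$, the class $W_{n,\beta}$ consists of the probability vectors $u$ such that, with $t(u)=n^{-2/d}\sum_i\alpha_iu_i$ and $k_2=\lceil n^{1-\beta}\rceil$,
$$\max\{\|u\|_2^2,t(u)^2\}\le n^{-\beta},\quad \sum_{i>k_2}u_i\le\frac{t(u)}{\log n},\quad \sum_{i>k_2}u_i^2\le\frac{\|u\|_2^2}{\log n},\quad \sum_iu_i^3\le\frac{\|u\|_2^3}{\log n}.$$

Fix a query $x$. Let $Q$ be the probability integral transform of $\|X-x\|$, randomized at atoms. Then $Q$ is uniform on $(0,1)$, and ordering by $Q$ is ordering by distance with random tie-breaking. Put $\gamma_x(q)=\mathbb E\{g(X)\mid Q=q\}$. Within a pool, let $Q_{(i)}$ be the order statistics, let $\gamma_i=\gamma_x(Q_{(i)})$, and let $J_i$ be the worker of the $i$-th neighbor. The features are i.i.d., so (1) gives two facts.

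**(F1)** The ranking is a uniform permutation, independent of $(Q_{(i)})_i$.

**(F2)** Given all the $Q$'s, the labels are independent, and the $i$-th has law $p_{J_i}(z)\{1+U_{J_i}(z)\gamma_i\}$.

## S.III Proof of Theorem 1

We verify the two conditions of Lemma 1(ii). Passing to subsequences, assume $(\sigma,t)/\epsilon\to(\sigma_0,t_0)$. Apply Lemma 3 to pool $l$ with $V=U$, so that $\bar\mu=0$ and $\bar\ell=\bar\nu=\bar I_l$. This gives
$$T(x)=\sum_{l,i}w_{l,i}\gamma_{l,i}+D,\qquad D=\sum_lD_l/\bar I_l,$$
where the $D_l$ are independent and centered.

*Step 1: tails.* By Lemma 3 and independence,
$$\mathbb ED^4\le C(\sigma^4+\sigma^2w_{\max}^2)\le C\epsilon^4 .$$
By Lemma 2(ii), $|T(x)-g(x)|\le|g(x)|/2+\zeta$, where $\zeta=|D|+C\sum w_{l,i}Q_{l,(i)}^{2/d}$. Lemma 2(iii) and Minkowski's inequality give $\mathbb E\zeta^4\le C\epsilon^4$. Hence $\mathbb P\{g(x)T(x)\le0\}\le C\epsilon^4/g(x)^4$ on $\mathcal R$.

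In the next two steps, let $x\to x_0\in\mathcal S$ at any speed.

*Step 2: bias.* As $K\to\infty$, we have $N_lQ_{l,(i)}/i\to1$ in probability and $\alpha_i/i^{2/d}\to1+2/d$, uniformly over $K<i\le N_l/K$. Lemma 2(i), with uniform integrability from Lemma 2(iii), therefore gives
$$\mathbb E\big|\gamma_{l,i}-g(x)-2a^0(x)\alpha_iN_l^{-2/d}\big|\le e_K\,\alpha_iN_l^{-2/d}$$
for these $i$, where $e_K\to0$. For all other $i$ the same bound holds with $C$ in place of $e_K$. By (w.3),
$$\sum w_{l,i}\gamma_{l,i}=g(x)+2a^0(x_0)t+o_p(\epsilon).$$

*Step 3: normal limit.* By Lemma 2 and (w.2),
$$R:=\mathbb E\sum w_{l,i}^2|\gamma_{l,i}|/\bar I_l\le|g(x)|\sigma^2+Cw_{\max}t=o(\epsilon^2).$$
Write $I_{l,i}$ for the information of the worker of the $i$-th neighbor in pool $l$. Then
$$D=\sum\frac{w_{l,i}}{\bar I_l}\big(U_{l,(i)}-I_{l,i}\gamma_{l,i}\big)+\sum\frac{w_{l,i}\gamma_{l,i}}{\bar I_l}\big(I_{l,i}-\bar I_l\big).$$
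By (F1), (S.7) and $I_j^2\le I_j$, the second sum has second moment at most $2R$.

Given the $Q$'s, the first sum has independent centered terms bounded by $2w_{\max}=o(\epsilon)$. By (F2), the conditional variance of $U_{l,(i)}$ is within $2I_{l,i}|\gamma_{l,i}|$ of $I_{l,i}$. So the conditional variance of the sum is within $2R$, in $L^1$, of $\sum w_{l,i}^2I_{l,i}/\bar I_l^2$. This last variable has mean $\sigma^2$ and, by (S.7), variance at most $2\sigma^2w_{\max}^2=o(\epsilon^4)$. Lindeberg's theorem, applied conditionally, and Step 2 yield
$$\{T(x)-g(x)\}/\epsilon\Rightarrow N\big(2a^0(x_0)t_0,\ \sigma_0^2\big).\tag{S.1}$$
Lemma 1(ii) now gives $\operatorname{Regret}(\hat\phi^P)/\epsilon^2\to B_1\sigma_0^2+B_2t_0^2$. ∎

## S.IV Proofs of Corollaries 1 and 2

*Corollary 1.* Condition (w.1) is immediate. Since $\max_iu_{j,i}\le\|u_j\|_2(\log n_j)^{-1/3}$, we have $w_{j,i}/I_j\le\sigma I_j^{-1/2}(\log n_j)^{-1/3}$, which gives (w.2). Next, $1\le\alpha_i\le3n_j^{2/d}$. So the terms $i\le K$ make up at most a fraction $K^{1+2/d}n_j^{-\beta/2}$ of $t(u_j)$, and the terms $i>n_j/K$ eventually make up at most a fraction $3/\log n_j$. This gives (w.3). Theorem 1 applies along every sequence of such weights, which proves uniformity.

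*Corollary 2(i).* Integration gives $\int\mathcal K=1$, $\int\mathcal K^2=2c_d$ and $(1+2/d)\int u^{2/d}\mathcal K=c_d$. Since $k\to\infty$ and $k/N\to0$,
$$\sigma^2\sim(2c_d/c)M^{-4/(d+4)},\qquad t\sim c_dc^{2/d}M^{-2/(d+4)},\qquad w_{\max}=O(\sigma^2).$$
The weights are $O(1/k)$ and vanish beyond $\lceil k\rceil$, so (w.1)–(w.3) hold. Apply Theorem 1.

*(ii).* Let $\rho$ be a bounded probability density on $(0,1)$, and define $y>0$ by $(1+2/d)\int q^{2/d}\rho=c_dy^{2/d}$. We claim that
$$\int\rho^2\ge2c_d/y.\tag{S.2}$$
The densities $\rho$ and $\mathcal K_y(q)=\mathcal K(q/y)/y$ have the same integrals against $1$ and $q^{2/d}$. Dropping the positive part in $\mathcal K_y$ gives $\int\rho\mathcal K_y\ge\int\mathcal K_y^2=2c_d/y$. The Cauchy–Schwarz inequality then gives (S.2).

Take $\rho(q)=\sum_lN_lw_{l,\lceil N_lq\rceil}$. Then $t=(1+2/d)\int q^{2/d}\rho=c_dy^{2/d}$. Since $\sum_lN_l\bar I_l=M$, Cauchy–Schwarz gives $\int\rho^2\le M\sigma^2$. Hence
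$$B_1\sigma^2+B_2t^2\ge\frac{2c_dB_1}{My}+c_d^2B_2y^{4/d}\ge\Gamma^*M^{-4/(d+4)}.$$

*(iii).* Apply (S.2) to each worker's weights, obtaining numbers $y_j$. With $\pi_j=n_j/N$,
$$t=c_d\sum\pi_jy_j^{2/d}=:c_dy^{2/d},\qquad \sigma^2\ge\frac{2c_d}N\sum\frac{\pi_j}{I_jy_j}.$$
Hölder's inequality gives
$$\sum\pi_jI_j^{-2/(d+2)}\le\Big(\sum\frac{\pi_j}{I_jy_j}\Big)^{2/(d+2)}\Big(\sum\pi_jy_j^{2/d}\Big)^{d/(d+2)}.$$
Thus $\sigma^2\ge2c_d/(M_Ey)$, and we conclude as in (ii). ∎

## S.V Proof of Theorem 2

The loss of predicting $y$ at $x$ is $(-yg_\varphi(x))_+$. Put $\mathcal T=\{x\in\mathcal R:|g(x)|\le Lh^2\}$. By Lemma 1(i), $\bar P(\mathcal T)\sim4B_1Lh^2$. Off $\mathcal T$, predicting $\operatorname{sign}g$ has no loss. On $\mathcal T$, every loss is at most $2Lh^2$. So both minimax regrets are $O(h^4)$.

*Step 1: reduction to cubes.* Fix $\iota\in(0,1/4)$. Rescaling a smooth bump gives a number $\Lambda$ and a function $\chi$ with compact support in $(0,\Lambda)^d$ such that

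- $0\le\chi\le1-\iota$ and $\|\dot\chi\|,\|\ddot\chi\|_{\rm op}\le\iota/3$;
- $\chi=1-\iota$ on an inner cube of volume $(1-\iota)\Lambda^d$.

By the product rule, $\chi\varphi\in\mathcal H_L$ whenever $\varphi\in\mathcal H_L$. Tile $\mathbb R^d$ with cubes $\mathcal C=x_{\mathcal C}+[0,\Lambda h)^d$. By averaging over translations, choose the tiling so that the inner cubes carry at least a fraction $1-\iota$ of $\bar P(\mathcal T)$. We consider only cubes that meet $\mathcal T$. On these $g=O(h)$, so the truncation is inactive.

Let $\mathcal E_{\mathcal C}$ be the experiment that observes the training data falling in $\mathcal C$, with regression function
$$g(x)+h^2(\chi\varphi)\big((x-x_{\mathcal C})/h\big),\qquad\varphi\in\mathcal H_L.$$
Let $\mathfrak r_{\mathcal C}$ be its minimax risk for the loss integrated over $\mathcal C\cap\mathcal T$. For either kind of data, we claim that
$$\sum_{\mathcal C}\mathfrak r_{\mathcal C}\le\mathfrak R\le\sum_{\mathcal C}\mathfrak r_{\mathcal C}+2\iota Lh^2\bar P(\mathcal T).\tag{S.3}$$

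For the lower bound, put independent finitely supported priors on the cubes. The perturbations have disjoint supports, so their sum corresponds to an element of $\mathcal H_L$. The posterior factorizes over cubes, so the Bayes risks add. In each cube the supremum of the Bayes risk is $\mathfrak r_{\mathcal C}$. This follows from the minimax theorem, because randomized rules form a convex weak-* compact set on which each risk is affine and continuous.

For the upper bound, keep the label of a training point $X\in\mathcal C$ with probability $\chi((X-x_{\mathcal C})/h)$. Otherwise redraw it from (1) with the unperturbed $g$. This turns data generated by $g_\varphi$ into data from $\mathcal E_{\mathcal C}$ at a translate of $\varphi$. Apply a minimax rule in each cube. The two regression functions differ by at most $\iota Lh^2$ on inner cubes and by at most $Lh^2$ elsewhere. The loss is 1-Lipschitz in the regression function, so (S.3) follows.

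*Step 2: comparison within a cube.* Take any sequence of cubes. Along a subsequence, $x_{\mathcal C}\to x_0\in\mathcal S$ and $Mh^{d+4}\to\mu_0\in(0,\infty)$. By (1), the log-likelihood ratio of $\varphi$ against $0$ is $\sum_{i\le N}\log\{1+\xi_i(\varphi)\}$, where
$$\xi_i(\varphi)=h^2(\chi\varphi)\Big(\frac{X_i-x_{\mathcal C}}h\Big)\frac{U_i}{1+U_ig(X_i)}$$
and $U_i$ is the score of observation $i$. Under $\varphi=0$, these variables are independent, centered and $O(h^2)$, and
$$\sum_i\mathbb E\,\xi_i(\varphi)\xi_i(\varphi')\to\mu_0\bar f(x_0)\int\chi^2\varphi\varphi'.$$
By Lindeberg's theorem and a second-order expansion of the logarithm, the likelihood ratios converge jointly to those of a Gaussian shift experiment. The limit is the same for the crowd and the expert. On a finite parameter set, such convergence implies convergence in Le Cam distance (Le Cam and Yang, 2000, Chapter 3).

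Equation (1) also gives, for the laws $P_\varphi$ in $\mathcal E_{\mathcal C}$ and a constant depending on $\Lambda$,
$$\int(dP_\varphi)^2/dP_{\varphi'}\le\exp\{C\|\chi\varphi-\chi\varphi'\|_\infty^2\}.\tag{S.4}$$
The set $\chi\mathcal H_L$ is totally bounded in the supremum norm. By (S.4), a fixed finite net approximates both experiments uniformly in total variation. Thus the Le Cam distance between the crowd and expert versions of $\mathcal E_{\mathcal C}$ tends to zero. The sequence of cubes was arbitrary, so the convergence is uniform in $\mathcal C$.

The two values of $\mathfrak r_{\mathcal C}$ therefore differ by $o(1)\,h^2\bar P(\mathcal C\cap\mathcal T)$. Sum over cubes, use (S.3), and let $\iota\to0$. This gives $\mathfrak R_{\rm crowd}-\mathfrak R_{\rm expert}=o(h^4)$.

*Step 3: the order.* Fix $\iota$ and use the two-point prior $\varphi\equiv\pm L$. By (S.4), the sum of the two error probabilities of any test is bounded away from zero. At points of inner cubes with $|g|\le Lh^2/2$, the two regression functions have opposite signs and modulus at least $Lh^2/4$. Such points of $\mathcal R$ have mass at least $\{1/2-\iota-o(1)\}\bar P(\mathcal T)$. Hence $\sum\mathfrak r_{\mathcal C}\ge h^4/C$. With (S.3) and Step 2, this proves both claims. ∎

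## S.VI Proof of Theorem 3

Discarding labels changes $M$ and $N$ by at most $s=o(M)$, so assume that every $n_j$ is even. Both folds then have size $n=N/2$ and average information $\bar I=M/N$. In this proof, let
$$\epsilon^2=M^{-4/(d+4)}+1/m.$$
Write $\xi=o_*(1)$ if $\mathbb P(|\xi|>u)=o(\epsilon^2)$ for every $u>0$. Note that $1/N\le1/M=o(\epsilon^2)$.

We use the following result of Devroye and Krzyżak (1989). For bounded responses, any feature distribution, and a window radius $b\to0$ with $m_0b^d\to\infty$, the probability that the $L^1(\bar P)$ error of the window estimate exceeds a fixed positive level is exponentially small in $m_0$. Hence $\|\tilde g-g\|_{L^1(\bar P)}=o_*(1)$. Fix a fold $F$.

*Step 1: the estimated scores.* Moments in this step are conditional on $\tilde g$. Put $\bar g=\mathbb Eg(X)$, $v_0=\operatorname{Var}g(X)$ and $v=\operatorname{Cov}(\tilde g(X),g(X))$. By (A2)–(A4), $|\bar g|<1$ and $v_0>0$. The pilot bound and Chebyshev's inequality show that $v-v_0$ and $\Delta_0:=|\hat v-v|+|\hat e-\bar g|$ are $o_*(1)$.

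Consider a cell $(j,z)$ with $p_j(z)>0$, and drop its subscripts. By (1), the features in this cell have density $(1+Ug)/(1+U\bar g)$ with respect to $\bar P$. Therefore
$$\theta:=\mathbb E(\tilde g\mid Z=z)-\mathbb E\tilde g=\frac{vU}{1+\bar gU},\qquad U=\frac{\theta}{v-\bar g\theta},\qquad v-\bar g\theta=\frac v{1+\bar gU}.$$
Suppose $v\ge v_0/2$ and $\Delta_0\le v_0/32$. Then $v-\bar g\theta\ge v_0/4$, and $\hat v-\hat e\hat\theta$ differs from it by at most $2\Delta_0+|\hat\theta-\theta|$. If $|\hat\theta-\theta|\le v_0/16$, the estimated denominator is at least $v_0/8$, and subtracting the two ratios gives
$$|V-U|\le C\big(|\hat\theta-\theta|+\Delta_0|U|\big).$$
Otherwise the same bound holds because $|V-U|\le2$.

Let $n_{jz}$ be the count of the cell in $F'$, let $e_{jz}$ be the error of its sample mean of $\tilde g$, and put $\omega_{jz}=n_jp_j(z)+n_{jz}$. Since $\hat\theta-\theta=e_{jz}-(\hat e-\mathbb E\tilde g)$,
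$$M\Delta^2:=\sum_{j,z}\omega_{jz}\{V_j(z)-U_j(z)\}^2\le C\Big\{\sum_{j,z}\omega_{jz}e_{jz}^2+N(\hat e-\mathbb E\tilde g)^2+\Delta_0^2\sum_{j,z}\omega_{jz}U_j(z)^2\Big\}.$$
We bound the three terms in turn.

- We have $\mathbb E(e_{jz}^4\mid n_{jz})\le C(1+n_{jz})^{-2}$. The count $n_{jz}$ is binomial with mean at least $(1-|\bar g|)n_jp_j(z)/2$, and a binomial variable $B$ satisfies $\mathbb E(1+B)^{-2}\le2/(\mathbb EB)^2$. So $\mathbb E(\omega_{jz}e_{jz}^2)^2\le C$. Workers are independent, so the first term has mean and variance $O(s)=o(M)$.
- The second term has bounded mean.
- The last sum equals $M+\sum_{F'}U^2$, and $\sum_{F'}U^2$ has mean and variance at most $M$.

The inequalities of Chebyshev and Markov now give $\Delta=o_*(1)$.

Next, $\tilde M=2\sum_{F'}U^2/(1+\bar gU)$ has mean $M$ and variance $O(M)$. For small $\Delta_0$, the triangle inequality in $\ell^2$ gives
$$|\hat M^{1/2}-\tilde M^{1/2}|\le C(\Delta M^{1/2}+\Delta_0\tilde M^{1/2}).$$
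Hence $\hat k/k-1=o_*(1)$, where $k=cnM^{-d/(d+4)}$.

Let $\mathcal F$ be the $\sigma$-field generated by the pilot sample and $F'$. Given $\mathcal F$, the functions $V_j$ and the weights $\hat w_i=w_i(\hat k)$ are fixed, while $F$ and $E$ keep their laws. In the notation of Lemma 3, Cauchy–Schwarz gives
$$|\bar\ell/\bar I-1|\le\Delta,\qquad\bar\nu\le(1+\Delta)^2\bar I.$$

*Step 2: the offset.* Put $\Psi_0=(1,g)^\top/\max(1-g^2,\varrho)$ and $G_0=\mathbb E\{\Psi_0\,(1,g)\}$. This matrix is invertible because $v_0>0$. The vector $\Psi$ is a bounded Lipschitz function of $\tilde g$, so the pilot bound and Hoeffding's inequality give $\hat G-G_0=o_*(1)$. Step 3(d) of the algorithm gives
$$\hat G\,(\hat\tau-\bar\mu,\ \hat\ell-\bar\ell)^\top=A-\bar\ell\,\Xi,\tag{S.5}$$
where
$$A=\mathbb P_F\{\Psi(V-\bar\mu-\bar\ell\tilde g)\}-\bar\ell\int\Psi(g-\tilde g)\,d\bar P,\qquad \Xi=\mathbb P_E\{\Psi(Y-\tilde g)\}-\int\Psi(g-\tilde g)\,d\bar P .$$
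Given $\mathcal F$, both are centered averages of independent bounded vectors. On $\{\Delta\le1/2\}$, the total variance of $nA$ is at most $Cn\bar\nu\le CM$. So on this event,
$$\mathbb E(\|A/\bar I\|^4\mid\mathcal F)\le CM^{-2},\qquad\mathbb E(\|\Xi\|^4\mid\mathcal F)\le Cm^{-2}.$$
Since $\tilde g\to g$ in $L^2(\bar P)$ in probability, Chebyshev's inequality also gives $\Xi=\mathbb P_E\{\Psi_0(Y-g)\}+o_p(m^{-1/2})$.

The first coordinate $\psi$ of $G_0^{-1}\Psi_0$ is balancing. The product $\psi\max(1-g^2,\varrho)$ is affine in $g$, so it is orthogonal to every difference of balancing functions. Thus $\psi=\psi_\varrho$, and (S.5) gives
$$-(\hat\tau-\bar\mu)/\bar I=\mathbb P_E\{\psi_\varrho(Y-g)\}+o_p(\epsilon).\tag{S.6}$$

*Step 3: tails.* In the notation of Lemma 3,
$$\frac{S_F(x)}{\bar I}=\frac{\bar\ell}{\bar I}\sum_i\hat w_i\gamma_i+\frac{D(\hat w,V)}{\bar I}-\frac{\hat\tau-\bar\mu}{\bar I}.$$
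Let $\mathcal G$ be the event that the algorithm is defined and that, for both folds, $\Delta\le1/2$, $\hat k/k\in[1/2,2]$ and $\|\hat G^{-1}\|\le2\|G_0^{-1}\|$. Then $\mathbb P(\mathcal G^c)=o(\epsilon^2)$. On $\mathcal G$, Lemma 2(ii) and (S.5) give
$$\operatorname{sign}\{g(x)\}\,\frac{S_F(x)}{\bar I}\ge\frac{|g(x)|}4-C\zeta_F,\qquad \zeta_F=\sum_i\hat w_iQ_{(i)}^{2/d}+\frac{|D(\hat w,V)|+\|A\|}{\bar I}+\|\Xi\|.$$
The conditions on $\Delta$ and $\hat k$ for fold $F$ are $\mathcal F$-measurable. Under them, Lemmas 2(iii) and 3, Step 2, and $k\bar I\asymp M^{4/(d+4)}$ give $\mathbb E(\zeta_F^4\mid\mathcal F)\le C\epsilon^4$. Markov's inequality, applied to each fold, proves condition (b) of Lemma 1(ii) for $\hat T=\sum_FS_F/(2\bar I)$.

*Step 4: normal limit.* Let $x\to x_0\in\mathcal S$ with $g(x)=O(\epsilon)$, and put $w_i=w_i(k)$. Uniform continuity of $\mathcal K$ gives $\max_i|\hat w_i-w_i|=o_p(1/k)$. Lemma 2 gives $\max_{i\le\lceil2k\rceil}|\gamma_i|=O_p(\epsilon)$. Therefore
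$$(\bar\ell/\bar I)\sum\hat w_i\gamma_i=\sum w_i\gamma_i+o_p(\epsilon).$$
By bilinearity, $D(\hat w,V)-D(w,U)=D(\hat w,V-U)+D(\hat w-w,U)$. By Lemma 3, its second moment given $\mathcal F$ is at most
$$C\bar I\big(\Delta^2\|\hat w\|_2^2+\|\hat w-w\|_2^2\big)=o_p(\bar I/k)=o_p(\bar I^2\epsilon^2).$$
Combining these bounds with (S.6) and averaging over the folds gives
$$\hat T(x)=T(x)+\mathbb P_E\{\psi_\varrho(Y-g)\}+o_p(\epsilon).$$
Here $T$ is the statistic of Algorithm 1 with the two folds as pools and weights $w_i/2$. Its $\sigma$ and $t$ have the same asymptotics as in Corollary 2(i), and it obeys (S.1) on its own scale. The expert average is independent of $T$ and is asymptotically $N(0,\kappa_\varrho/m)$. Apply Lemma 1(ii) along subsequences on which $1/(m\epsilon^2)$ converges. It gives
$$\operatorname{Regret}(\hat\phi^{P2})=B_1(\sigma^2+\kappa_\varrho/m)+B_2t^2+o(\epsilon^2).$$
A nonzero affine function of $g$ does not vanish almost everywhere near $\mathcal S$. So $\kappa_\varrho>0$, and the stated expansion follows.

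Finally, for every balancing $\psi$,
$$\kappa\le\kappa_\varrho\le\mathbb E\{\psi^2\max(1-g^2,\varrho)\}\le\mathbb E\{\psi^2(1-g^2)\}+\varrho\,\mathbb E\psi^2 .$$
This proves both claims about $\kappa_\varrho$. ∎

## S.VII Proof of Theorem 4

For small $|\theta|$ the perturbed parameters are valid, and $\delta_j^\theta+\lambda_j^\theta g_\theta=\delta_j+\lambda_jg$. So the law of the crowd data does not depend on $\theta$. The expert data form a smooth one-parameter model with Fisher information
$$\mathcal I=\mathbb E\{(1-rg)^2/(1-g^2)\}$$
per observation. Every balancing $\psi$ satisfies $1=[\mathbb E\{\psi(1-rg)\}]^2\le\mathcal I\,\mathbb E\{\psi^2(1-g^2)\}$. Equality holds for $\psi=(1-rg)/\{\mathcal I(1-g^2)\}$, which is balancing by the choice of $r$. Hence $\kappa=1/\mathcal I$.

Let $\theta=u/\sqrt m$ with $u$ uniform on $[-K,K]$. At a point with $g(x)=-v/\sqrt m$ and $|v|<K$, we have $\sqrt m\,g_\theta(x)=u-v+O(m^{-1/2})$. Pair the values $u=v+y$ and $u=v-y$. By local asymptotic normality, the smallest sum of error probabilities for testing between them tends to $2\Phi(-y\sqrt{\mathcal I})$, where $\Phi$ is the standard normal distribution function. So for any classifier, $\sqrt m$ times the average loss at $x$ is at least a quantity that converges to
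$$H(v)=\frac1{2K}\int_0^{K-|v|}2y\,\Phi(-y\sqrt{\mathcal I})\,dy .$$
By Lemma 1(i), the limit inferior of $m$ times the average regret is at least $2B_1\int_{-K}^KH(v)\,dv$. Since $\int_0^\infty2y\Phi(-y\sqrt{\mathcal I})\,dy=1/(2\mathcal I)$, this tends to $B_1/\mathcal I=\kappa B_1$ as $K\to\infty$.

For attainment, we check that the proof of Theorem 3 applies along any sequence $|\theta|\le K/\sqrt m$. The function $g_\theta$ is obtained from $g$ by an affine map that tends to the identity. The coordinates in Lemma 1 and the function $\gamma_x$ in Lemma 2 change by the same map, so both lemmas hold with the same limits and uniform constants. The quantities $\bar g,v_0,G_0,\kappa_\varrho$ are continuous in $\theta$, and $M$ changes by a factor $1+O(|\theta|)$. Finally, the likelihood ratio of the pilot sample is at most $(1+C|\theta|)^{m_0}=O(1)$, so the pilot bound persists. Thus the expansion of Theorem 3 holds uniformly in $\theta$, and its second term dominates. ∎

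## S.VIII Lemmas

Lemmas 1 and 2 adapt the boundary and bias calculations of Samworth (2012). Lemma 3 handles the random mixture of workers among the neighbors.

**Lemma 1.** *Let $\epsilon\to0$. Say that a sequence $x\in\mathcal R$ has type $(x_0,u)$ if $x\to x_0\in\mathcal S$ and $g(x)=\epsilon u$.*

*(i) We have $\bar P\{x\in\mathcal R:|g(x)|\le u\}\le Cu$ for $u>0$. Let $H_\epsilon$ be uniformly bounded functions such that, for each $x_0$ and almost every $u\in[-K,K]$, $H_\epsilon(x)\to H(x_0,u)$ along sequences of type $(x_0,u)$. Then*
$$\frac1\epsilon\int_{\mathcal R\cap\{|g|\le K\epsilon\}}H_\epsilon\,d\bar P\to\int_{\mathcal S}\frac{\bar f(x_0)}{2\|\dot\eta(x_0)\|}\int_{-K}^KH(x_0,u)\,du\,d\mathrm{Vol}^{d-1}(x_0).$$

*(ii) Suppose a sequence of random functions $T$ satisfies*

- *(a) $\{T(x)-g(x)\}/\epsilon\Rightarrow\xi(x_0)$ along every sequence of type $(x_0,u)$;*
- *(b) $\mathbb P\{g(x)T(x)\le0\}\le C\epsilon^4/g(x)^4+o(\epsilon^2)$, uniformly on $\mathcal R$.*

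*Then*
$$\frac{\operatorname{Regret}(\operatorname{sign}T)}{\epsilon^2}\to\int_{\mathcal S}\frac{\bar f(x_0)}{4\|\dot\eta(x_0)\|}\,\mathbb E\xi(x_0)^2\,d\mathrm{Vol}^{d-1}(x_0).$$

*Proof.* (i) By compactness, $|g|$ is bounded away from zero on $\mathcal R$ outside any neighborhood of $\mathcal S$. Cover $\mathcal S$ by finitely many charts $x(y,v)$ with $g(x(y,v))=v$, and take a partition of unity. In these charts,
$$d\bar P=\bar f\,(2\|\dot\eta\|)^{-1}\,d\mathrm{Vol}^{d-1}\,dv,$$
which gives the first claim. Now substitute $v=\epsilon u$. The indicator of $x(y,\epsilon u)\in\mathcal R$ converges to that of $x(y,0)\in\mathcal R$ unless $x(y,0)\in\mathcal S\cap\partial\mathcal R$. By (A4), this set has zero $(d-1)$-volume. Dominated convergence finishes the proof.

(ii) By (b), the first claim of (i), and a dyadic decomposition, the region $|g|>K\epsilon$ contributes at most $C\epsilon^2/K^2+o(\epsilon^2)$. On the remaining region, apply (i) with $H(x_0,u)=|u|\,\mathbb P\{u(u+\xi(x_0))<0\}$. Let $K\to\infty$ and use $\int_{\mathbb R}H(x_0,u)\,du=\mathbb E\xi(x_0)^2/2$. ∎

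**Lemma 2.**

*(i) Uniformly for $x$ near $\mathcal S$, $\gamma_x(q)-g(x)=2(1+2/d)a^0(x)q^{2/d}+o(q^{2/d})$ as $q\to0$, and $|\gamma_x(q)-g(x)|\le Cq^{2/d}$ for all $q$.*

*(ii) For all $x\in\mathcal R$ and all $q$, $|\gamma_x(q)-g(x)|\le|g(x)|/2+Cq^{2/d}$.*

*(iii) In a pool of size $n$, $(\mathbb EQ_{(i)}^{8/d})^{1/4}\le C(i/n)^{2/d}\le C\alpha_in^{-2/d}$.*

*Proof.* (i) By (A2) and (A3), $\bar f>0$ and $g$ is $C^2$ near $\mathcal S$. For small $q$, conditioning on $Q=q$ means conditioning on $\|X-x\|=u$, where $q=\vartheta_d\bar f(x)u^d\{1+o(1)\}$. A Taylor expansion on this sphere gives, uniformly in $x$,
$$\gamma_x(q)-g(x)=\frac{u^2}d\Big(\frac{\dot g^\top\dot{\bar f}}{\bar f}+\frac12\operatorname{tr}\ddot g\Big)(x)+o(u^2).$$
This is the stated expansion. The bound for all $q$ follows because $|\gamma_x|\le1$.

(ii) Near $\mathcal S$, use (i). Elsewhere on $\mathcal R$, $|g|$ is bounded away from zero. Uniform continuity and (A3) then give $|\gamma_x(q)-g(x)|\le|g(x)|/2$ for all $q$ below a fixed $q_0>0$. For larger $q$, enlarge $C$.

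(iii) The beta distribution gives $\mathbb EQ_{(i)}^8\le C(i/n)^8$. Apply Jensen's inequality and $\alpha_i\ge i^{2/d}$. ∎

**Lemma 3.** *Consider one pool of size $n$, real weights $w_i$, and functions $V_j:\{-1,1\}\to[-2,2]$. Let $\bar\mu,\bar\ell,\bar\nu$ be the averages, over the observations in the pool, of $\mu_j=\mathbb E_j^\circ V_j$, $\ell_j=\mathbb E_j^\circ(V_jU_j)$ and $\nu_j=\mathbb E_j^\circ V_j^2$. Then*
$$D(w,V)=\sum_iw_i\big(V_{(i)}-\bar\mu-\bar\ell\gamma_i\big)$$
*is centered, and*
$$\mathbb ED^2\le C\bar\nu\sum_iw_i^2,\qquad\mathbb ED^4\le C\Big\{\Big(\bar\nu\sum_iw_i^2\Big)^2+\bar\nu\sum_iw_i^4\Big\}.$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be a uniform permutation of numbers with mean zero, second moment $m_2$ and fourth moment $m_4$. We first show that
$$\mathbb E\Big(\sum w_i\xi_i\Big)^2\le2m_2\sum w_i^2,\qquad \mathbb E\Big(\sum w_i\xi_i\Big)^4\le C\Big\{m_2^2\Big(\sum w_i^2\Big)^2+m_4\sum w_i^4\Big\}.\tag{S.7}$$
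The first bound is trivial for $n=1$ and otherwise follows from $\mathbb E\xi_1\xi_2=-m_2/(n-1)$. The second is trivial for $n\le3$. For $n\ge4$, the identity $\sum\xi_i=0$ gives
$$\mathbb E\xi_1^3\xi_2=-\frac{m_4}{n-1},\quad \mathbb E\xi_1^2\xi_2\xi_3=-\frac{\mathbb E\xi_1^3\xi_2+\mathbb E\xi_1^2\xi_2^2}{n-2},\quad \mathbb E\xi_1\xi_2\xi_3\xi_4=-\frac{3\,\mathbb E\xi_1^2\xi_2\xi_3}{n-3}.$$
Also $\mathbb E\xi_1^2\xi_2^2\le2m_2^2$. To obtain (S.7), expand the fourth power and use
$$\Big(\sum|w_i|\Big)^2\le n\sum w_i^2,\qquad\Big(\sum w_i^2\Big)^2\le n\sum w_i^4,\qquad\sum|w_i|^3\sum|w_i|\le n\sum w_i^4 .$$

Now write
$$D=\sum w_i\big(V_{(i)}-\mu_{J_i}-\ell_{J_i}\gamma_i\big)+\sum w_i(\mu_{J_i}-\bar\mu)+\sum w_i\gamma_i(\ell_{J_i}-\bar\ell).$$
We have $\mu_j^2,\ell_j^2\le\nu_j\le4$ and $|\gamma_i|\le1$. Given the order statistics, (F1) and (S.7) therefore bound the last two sums as required.

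By (F2), given all the $Q$'s, the first sum has independent centered terms. The $i$-th is bounded by $4|w_i|$ and has variance at most $2w_i^2\nu_{J_i}$. This gives the second moment bound. The conditional fourth moment is at most
$$C\Big\{\Big(\sum w_i^2\nu_{J_i}\Big)^2+\sum w_i^4\nu_{J_i}\Big\}.$$
Take expectations, using $\mathbb E\nu_{J_i}=\bar\nu$, $\mathbb E\nu_{J_i}^2\le4\bar\nu$, and $\mathbb E\nu_{J_i}\nu_{J_{i'}}\le2\bar\nu^2$ for $i\ne i'$. ∎
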